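\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ls}{\mathcal{L}}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Faster Decoding of Generalized Reed-Solomon Codes and Alternant Codes with Small Dimension or Few Errors, on Dense Supports in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $(n,k)$ generalized Reed-Solomon (GRS) code in characteristic two whose support fills more than half of an affine subspace, and allow constants that depend on the code to be precomputed. It is shown that this code and its alternant subcode can be decoded up to $(n-k)/2$ errors with an expected $O(n\log n/\log(n/s))$ field operations, where $s=\min(k,n-k)$, provided that $s\le n2^{-9\sqrt{\log n\log\log n}}$. For larger $s$ the cost is $O(n\log s+s\log^2s)$. The decoder never errs, and it is deterministic when $s=n-k$. This improves the bound $O(n\log(n-k)+(n-k)\log^2(n-k))$ of Tang, Han, Pei, and Chen. For example, when $k\le n^{1-\varepsilon}$, the cost of correcting almost $n/2$ errors drops from $O(n\log^2n)$ to $O(n)$. If a polynomially small error probability is allowed, then $s$ can be taken to be the minimum of $k$ and the unknown number of errors. For $k\le n^{1-\varepsilon}$, randomized list decoding from any constant fraction of agreements also takes $O(n)$ operations.
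\end{abstract}

\begin{IEEEkeywords}
generalized Reed-Solomon codes, alternant codes, decoding algorithms, list decoding, Reed-Muller transform, Goppa codes, BCH codes
\end{IEEEkeywords}

\section{Introduction}

Generalized Reed-Solomon (GRS) codes meet the Singleton bound at every rate, and their subfield subcodes, the alternant codes, include the BCH and Goppa codes. High-rate members of the family protect storage and communication systems, while low-rate members are used in secret sharing and in complexity theory. The cost of decoding them is therefore of interest over the whole range of rates. The classical decoders solve a key equation by the Berlekamp-Massey algorithm \cite{Berlekamp} or the Euclidean algorithm \cite{Sugiyama}, and Justesen \cite{Justesen} used fast polynomial arithmetic to reach quasi-linear complexity. Decoding beyond half the minimum distance began with Sudan \cite{Sudan}, and Alekhnovich \cite{Alekhnovich} made it quasi-linear for constant list size.

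In characteristic two, the additive fast Fourier transform of Lin, Chung, and Han (LCH-FFT) \cite{LCH} led to the decoders of \cite{LAH,TangHan}. Tang, Han, Pei, and Chen \cite{THPC} extended these decoders to all GRS and alternant codes over $GF(2^m)$ of length $n>2^{m-1}$, with complexity
\begin{equation}\label{eq:old}
O\bigl(n\log(n-k)+(n-k)\log^2(n-k)\bigr).
\end{equation}
Yu, Lin, Hou, and Li \cite{Yu} compute Reed-Solomon syndromes through the Reed-Muller transform, with asymptotically about $\log(n-k)$ additions per symbol. Recent work on the key equation \cite{NST} lowers the leading constant.

The cost of the transforms themselves was reduced in 2026. After the first power saving in the logarithm \cite{OpenAI}, Alman obtained circuits of size $O(N\sqrt{\log N})$ for complex Fourier transforms of length $N$. Ye \cite{Ye} gives an account of these results and also treats Kronecker products over arbitrary rings. Even if every transform in \cite{THPC} were carried out at this cost, \eqref{eq:old} would only become
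\begin{equation}\label{eq:hyp}
O\bigl(n\sqrt{\log(n-k)}+(n-k)\log^{3/2}(n-k)\bigr).
\end{equation}

In this paper, we replace the redundancy $n-k$ by a smaller parameter, and we reduce the factor that multiplies $n$. Put $s_0=n2^{-9\sqrt{\log n\log\log n}}$ and
\begin{equation}\label{eq:Phi}
\Phi(s)=s\log^2s+
\begin{cases}
n\,\dfrac{\log n}{\log(n/s)}, & 2\le s\le s_0,\\[2mm]
n\log n, & s_0<s\le n,
\end{cases}
\end{equation}
with $\Phi(s)=\Phi(2)$ for $s<2$. One always has $\Phi(s)=O(n\log s+s\log^2s)$ for $s\ge2$. For $s\le s_0$ the term $s\log^2s$ is $o(n)$, and for $s\le\min(n^{1-\varepsilon},s_0)$ one has $\Phi(s)=O(n/\varepsilon)$.

Suppose that the field has characteristic two and that the support fills more than half of an affine $GF(2)$-subspace. This includes the setting of \cite{THPC}, but the field may now be arbitrarily large. With code-dependent constants prepared in advance, the contributions are the following.
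\begin{enumerate}
\item Up to $(n-k)/2$ errors can be corrected deterministically with $O(\Phi(n-k))$ operations. A randomized decoder that never errs does so with an expected $O(\Phi(\min(k,n-k)))$ operations.
\item If $\nu\le(n-k)/2$ errors have occurred, a decoder that does not know $\nu$ needs an expected $O(\Phi(\min(k,\nu)))$ operations and has polynomially small error probability. Its cost is thus linear as soon as either $k$ or $\nu$ is at most $n^{1-\varepsilon}$.
\item For fixed $\theta>0$ and $k\le\theta^2n/2^{11}$, all codewords that agree with the received word in at least $\theta n$ positions can be listed, with any fixed confidence, in $O(\Phi(k))$ operations.
\item For primitive narrow-sense binary BCH codes correcting at most $n^{1/2-\varepsilon}$ errors, the errors can be located with $O(n)$ \emph{bit} operations.
\end{enumerate}
When the argument of $\Phi$ is at most $s_0$ and $n-k\to\infty$, the bounds in the first two items are of smaller order than both \eqref{eq:old} and \eqref{eq:hyp}. There is no gain when $k$ and $\nu$ are both proportional to $n$. The results are asymptotic, and we make no claim about practical lengths.

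The main ingredient is a folding step. A batch of arrays is encoded by an erasure code of rate slightly above $1/2$, and each coded array is then halved by summing out one coordinate. The total volume shrinks, and yet the syndrome survives. Several other ingredients are known. The link between exponents of low binary weight and Reed-Muller codes goes back to \cite{KLP} and is used for syndromes in \cite{Yu}. Encoding a batch so that incomplete results suffice is the principle of coded computation \cite{Lee}, and the erasure codes we need are those of \cite{IKOS,DrukIshai}. At low rates we run Sudan's algorithm on a random sample, as is done in local list decoding \cite{STV}. The folding step is what allows the resulting candidates to be checked against the whole word within the stated bound.

Section~\ref{sec:pre} fixes the notation and collects the known algorithms. Section~\ref{sec:syn} develops the folding step and applies it to the generalized syndrome. Section~\ref{sec:dec} presents the decoders. Section~\ref{sec:goppa} treats Goppa and BCH codes and compares the bounds, and Section~\ref{sec:con} lists some open issues.

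\section{Preliminary}\label{sec:pre}

Throughout, $\F$ is a finite field of characteristic two, logarithms are to base $2$, and $n$ is sufficiently large. In particular, $\Phi$ is nondecreasing. We count additions, multiplications, inversions, and zero tests in $\F$, and implied constants never depend on $\F$. Constants and wiring that depend only on the code are prepared in advance, as the twiddle factors of an FFT are.

\subsection{Generalized Reed-Solomon Codes and Alternant Codes}

Fix distinct elements $\Ls=(\alpha_0,\dots,\alpha_{n-1})$ and nonzero elements $w_0,\dots,w_{n-1}$ of $\F$, and let $1\le k\le n$. The GRS code is
\[
\{(w_0f(\alpha_0),\dots,w_{n-1}f(\alpha_{n-1})) : f\in\F[x],\ \deg f<k\}.
\]
It has minimum distance $n-k+1$. There are nonzero $y_i\in\F$ such that $\mathbf c$ is a codeword if and only if $\sum_ic_iy_i\alpha_i^j=0$ for $0\le j<n-k$ \cite{MS}. The codewords with entries in $GF(2)$ form the alternant code. As in \cite{THPC}, $k$ always denotes the dimension of the GRS code, and a decoder for that code also serves for the alternant code.

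Our standing assumption on the support is
\begin{equation}\label{eq:dense}
\Ls\subseteq\Omega,\qquad \Omega\text{ is an affine $GF(2)$-subspace of }\F,\qquad |\Omega|=2^m<2n .
\end{equation}
The setting of \cite{THPC} is $\Omega=\F$.

\subsection{LCH-FFT and Polynomial Arithmetic}

A \emph{linear program} is a fixed sequence of additions and multiplications by constants. We use the following facts.
\begin{itemize}
\item[(F1)] A subspace of dimension $\mu$ determines a basis of the polynomials of degree less than $2^\mu$, the LCH basis. In this basis, evaluation and interpolation on any coset of the subspace are linear programs of length $O(\mu2^\mu)$ \cite{LCH,LAH}. Conversion to or from the monomial basis costs $O(\mu^22^\mu)$, since it consists of $\mu$ rounds of multiplications or divisions by polynomials with at most $\mu+1$ terms.
\item[(F2)] Multiplication and division in degree $N$ cost $O(N\log N\log\log N)$. Evaluation of a polynomial of degree less than $N$ at $N$ fixed points is a linear program of length $O(N\log^3N)$ \cite[Ch.~8--10]{GG}. The shift $f(x)\mapsto f(x+\beta)$ costs $O(N\log N)$, because $(x+\beta)^{2^i}=x^{2^i}+\beta^{2^i}$.
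\item[(F3)] If an $a\times b$ matrix has a linear program of length $T$, then its transpose has one of length $O(T+a+b)$ \cite{BLS}.
\end{itemize}

The next lemma is the Beckermann-Labahn recursion run with the LCH-FFT. The case $h=2$ is essentially the key equation solver of \cite{TangHan}.

\begin{lemma}\label{lem:interp}
Let $h$ be a constant, and let $U\subseteq\F$ be a coset of a subspace with $N\ge2$ elements. Let $\mathbf v(\alpha)\in\F^h$ be given for $\alpha\in U$, and let $\sigma_1,\dots,\sigma_h$ be integer weights. Among the nonzero $\mathbf p\in\F[x]^h$ with $\mathbf p(\alpha)\cdot\mathbf v(\alpha)=0$ for all $\alpha\in U$, one of least weighted degree $\max_i(\deg p_i+\sigma_i)$ can be found with $O(N\log^2N)$ operations.
\end{lemma}
\begin{proof}
The recursion of \cite{BL} (see also \cite{JNSV}) returns a basis of the module of solutions that is reduced for the given weights and has entries of degree at most $N$. A single point takes one elimination step. Otherwise, split $U$ into two cosets and compute a basis $P_1$ for the first. Compute a basis $P_2$ for the vectors $P_1(\alpha)\mathbf v(\alpha)$ on the second, using the weighted row degrees of $P_1$ as weights, and return $P_2P_1$.

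Keep all entries in the LCH basis. The work outside the two recursive calls is then $O(h^2)$ transforms of length at most $2N$ and $O(N)$ pointwise operations. If $\F$ is too small for these transforms, perform them in its quadratic extension. The total, including the final change of basis, is $O(N\log^2N)$. A reduced basis contains a solution of least weighted degree.
\end{proof}

\section{Generalized Syndrome}\label{sec:syn}

In this section, we reduce the generalized syndrome to power sums and show how to compute these quickly.

For a word $\mathbf r\in\F^n$ put $S_j=\sum_ir_iy_i\alpha_i^j$. For a polynomial $T$ of degree $\rho\le n-k$, the generalized syndrome \cite{Araki,THPC} is
\begin{equation}\label{eq:gsyn}
\mathbf S_T(x)=\sum_{i=0}^{n-1}r_iy_i\frac{T(x)-T(\alpha_i)}{x-\alpha_i}
=\sum_{j=0}^{\rho-1}S_j\left\lfloor\frac{T(x)}{x^{j+1}}\right\rfloor ,
\end{equation}
where $\lfloor\cdot\rfloor$ denotes the polynomial part. The second form has three consequences. First, $\mathbf S_T$ is unchanged when a codeword is added to $\mathbf r$. Second, it is obtained from $S_0,\dots,S_{\rho-1}$ by one polynomial multiplication. Third, it vanishes exactly when these sums all vanish, since the polynomials $\lfloor T/x^{j+1}\rfloor$ have distinct degrees.

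Our task is therefore to compute the \emph{power sums} $\sum_{\alpha\in\Omega}a(\alpha)\alpha^j$ of an array $a:\Omega\to\F$. We start with the erasure codes. The construction is that of \cite{IKOS,DrukIshai}, and we include the short argument for the form that we need.

\begin{lemma}\label{lem:code}
Let $g\le g'$, and let at most $2^m$ subsets of $\{1,\dots,g'\}$ be given, each of size at least $g+m+1$. There is a binary $g'\times g$ matrix $G$, applicable with $O(g')$ additions, such that the rows indexed by each of the given sets have rank $g$.
\end{lemma}
\begin{proof}
By \cite{Spielman}, there is a binary linear code with $g'$ message bits, length $L=O(g')$, relative distance at least an absolute constant $\delta>0$, and an encoder that uses $O(g')$ additions. Fix $w$ with $(1-\delta)^w\le2^{-6}$. Form $L$ blocks, each consisting of $w$ independent random coordinates of the codeword. For a fixed nonzero codeword, at least half of the blocks are zero with probability at most $2^L2^{-3L}$. There are fewer than $2^L$ nonzero codewords. Hence there is a linear map $E:GF(2)^{g'}\to(GF(2)^w)^L$, applicable with $O(g')$ additions, such that more than half of the blocks of $E\mathbf x$ are nonzero whenever $\mathbf x\ne0$.

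Let $D$ be block diagonal with independent uniform binary $w\times w$ blocks $D_l$, and let $G$ consist of the first $g$ columns of $E^TDE$. By (F3), $G$ can be applied with $O(g')$ additions. Let $\mathbf x\in GF(2)^g$, padded with zeros, and $\mathbf z\in GF(2)^{g'}$ be nonzero. Some block is nonzero in both $E\mathbf x$ and $E\mathbf z$, so
\[
\mathbf z^TG\mathbf x=\sum_l(E\mathbf z)_l^TD_l(E\mathbf x)_l
\]
is an unbiased bit. As this holds for all $\mathbf z\neq0$, the vector $G\mathbf x$ is uniform. The probability that $G\mathbf x$ vanishes on one of the given sets for some $\mathbf x\neq0$ is therefore at most $2^g\,2^m\,2^{-(g+m+1)}=1/2$.
\end{proof}

The rank conditions can be checked in time polynomial in $2^m$ and $g'$, so $G$ can be found in advance by random trials.

Identify the points of $\{0,1\}^M$ with the subsets of $\{1,\dots,M\}$. The \emph{moments} of an array $z:\{0,1\}^M\to\F$ are
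\[
\hat z(I)=\sum_{X\supseteq I}z(X),
\]
and $|I|$ is called the order of the moment. The next lemma is the folding step.

\begin{lemma}\label{lem:fold}
Let $M\le m$, $d\ge0$, $\Delta=M-2d\ge2$, and $B\ge m^4$. All moments of order at most $d$ of $B$ arrays on $\{0,1\}^M$ can be computed with
\[
O\!\left(B2^M\left(\frac m\Delta+m^4\exp\Bigl(-\frac{\Delta^2}{8m}\Bigr)\right)\right)
\]
additions and no other operations.
\end{lemma}
\begin{proof}
We perform $J=\lfloor\Delta/2\rfloor$ reductions. Before reduction $i$, where $0\le i<J$, there are $B_i$ arrays in $M_i=M-i$ coordinates, and their moments of order at most $d$ are wanted. Here $B_0=B$. Let $N_i=B_i2^{M_i}$ be the total volume.

\emph{One reduction.} Divide the arrays into packets of $g=m^3$ arrays, completing the last packet with zero arrays. Put
\[
h=\left\lceil\frac{g+m+1}{M_i-d}\right\rceil,\qquad g'=M_ih .
\]
Then
\begin{equation}\label{eq:gprime}
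g\le g'\le(g+2m+1)\frac{M_i}{M_i-d}=O(g).
\end{equation}
Label the indices $1,\dots,g'$ by coordinates, using each coordinate $h$ times. For $|I|\le d$, let $R_I$ be the set of indices whose label is not in $I$. Then $|R_I|\ge(M_i-d)h\ge g+m+1$. Take the matrix $G$ of Lemma~\ref{lem:code} for the sets $R_I$.

For a packet $z_1,\dots,z_g$, form the arrays $c_p=\sum_lG_{pl}z_l$ for $1\le p\le g'$ by applying $G$ at every point. Fold $c_p$ along its label: add the two entries of each pair of points that differ only in that coordinate. The result is an array in the other $M_i-1$ coordinates. The folded arrays of all packets are the input of the next reduction, and producing them costs $O(N_i)$ additions.

\emph{Recovery.} Suppose that the moments of order at most $d$ of the folded arrays are known. If $p\in R_I$, then the moment at $I$ of the folded array is
\[
\hat c_p(I)=\sum_lG_{pl}\,\hat z_l(I).
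\]
The rows in $R_I$ have rank $g$. Thus $\hat z_1(I),\dots,\hat z_g(I)$ follow from $g$ of these values by a fixed binary matrix, with at most $g^2$ additions.

\emph{Volume.} By \eqref{eq:gprime}, the sequence $B_i$ is nondecreasing, so $g/B_i\le1/m$. Also $(g+2m+1)/g\le1+1/m$. Since $M_i-2d\ge\Delta/2$,
\[
\frac{M_i}{2(M_i-d)}=1-\frac{M_i-2d}{2(M_i-d)}\le1-\frac{\Delta}{4m}.
\]
From $B_{i+1}=\lceil B_i/g\rceil g'$ we get $N_{i+1}\le(1+1/m)^2(1-\Delta/(4m))N_i$. Therefore
\begin{equation}\label{eq:volume}
N_i\le8N_0\exp\Bigl(-\frac{i\Delta}{4m}\Bigr),\qquad 0\le i\le J .
\end{equation}

\emph{Cost.} By \eqref{eq:volume}, encoding and folding cost $O(N_0m/\Delta)$ in total. After the last reduction, compute all moments by treating one coordinate at a time. This takes at most $mN_J=O(mN_0\exp(-\Delta^2/(8m)))$ additions. At level $i$ we have $M_i/2-d\ge\Delta/4$, so by Hoeffding's inequality there are at most $2^{M_i}\exp(-\Delta^2/(8m))$ sets $I$ with $|I|\le d$. Recovery at that level thus costs $O(gN_i\exp(-\Delta^2/(8m)))$. Summing over at most $m$ levels gives the claim.
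\end{proof}

Let $\wt(j)$ denote the number of ones in the binary expansion of $j$. Moments of low order determine the power sums whose exponents have low weight.

\begin{lemma}\label{lem:sparse}
Let $U\subseteq\F$ be a subspace of dimension $M\le m$, identified with $\{0,1\}^M$ through a basis. Let $W=\sum_{i\le d}\binom Mi$ and $R\le2^m$. There is a linear program of length $O((W+R)m^3)$ that takes the moments of order at most $d$ of an array $z$ and returns $\sum_{u\in U}z(u)u^j$ for all $j<R$ with $\wt(j)\le d$.
\end{lemma}
\begin{proof}
Define $z^*(X)=\sum_{I\supseteq X,\,|I|\le d}\hat z(I)$. This array is supported on the $W$ points with $|X|\le d$. Treating one coordinate at a time on these points computes it with at most $MW$ additions. For $|I'|\le d$, its moment at $I'$ is
\[
\sum_{I\supseteq I',\,|I|\le d}2^{|I|-|I'|}\,\hat z(I)=\hat z(I').
\]
The function $u^j$ is a product of $\wt(j)$ functions $u^{2^i}$, each of which is linear in the binary coordinates of $u$. If $\wt(j)\le d$, it is therefore an $\F$-linear combination of products of at most $d$ coordinates. Hence $z$ and $z^*$ have the same $j$th power sum. The first $R$ power sums of $z^*$ are given by the transpose of an evaluation at $W$ fixed points, and (F2) and (F3) apply.
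\end{proof}

An exponent $j<2^\mu$ can have weight $\mu$, which may be too large for Lemma~\ref{lem:fold}. A second use of Lemma~\ref{lem:code} brings the weight down to about $\mu/2$.

\begin{lemma}\label{lem:power}
Let $\mu\ge1$ and $\kappa=m-\mu\ge8\sqrt{m\log m}$. The power sums with exponents $j<2^\mu$ of an array $a:\Omega\to\F$ can be computed by a linear program of length $O(2^mm/\kappa)$.
\end{lemma}
\begin{proof}
Put $b=\lceil4\log m\rceil$, $B=2^b$, and $M=m-b$. Note that $2^\mu m^{O(1)}=o(2^m)$. Write $\Omega$ as the union of $B$ cosets $\beta_l+U$ of a subspace $U$ of dimension $M$. Put $a_l(u)=a(\beta_l+u)$ for nonzero $u\in U$, and $a_l(0)=0$. It suffices to compute
\[
P_{l,j}=\sum_{u\in U}a_l(u)u^j,\qquad 1\le l\le B,\quad 0\le j<2^\mu .
\]
Indeed, after $a(\beta_l)$ is added to $P_{l,0}$, the transpose of the shift by $\beta_l$ gives the power sums of $a$ on $\beta_l+U$. Doing this for all $l$ and adding the results costs $O(B2^\mu m)=o(2^m)$.

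Let $d=\lfloor\mu/2\rfloor+1$. Choose integers $\gamma_1,\dots,\gamma_{8B}$ independently and uniformly in $[0,2^\mu)$, and put
\[
R_j=\{p:\wt(j+\gamma_p)\le d\}.
\]
The lowest $\mu$ bits of $j+\gamma_p$ are uniform and there is at most one further bit, so $p\in R_j$ with probability at least $1/2$. By Hoeffding's inequality, $|R_j|<2B$ with probability at most $\exp(-B)$. Since $2^\mu\exp(-B)<1/2$, we can fix the $\gamma_p$ so that $|R_j|\ge2B\ge B+m+1$ for all $j<2^\mu$. Let $G$ be the $8B\times B$ matrix of Lemma~\ref{lem:code} for the sets $R_j$.

With $O(2^m)$ operations, form the $8B$ arrays
\[
z_p(u)=u^{-\gamma_p}\sum_lG_{pl}\,a_l(u)\quad(u\ne0),\qquad z_p(0)=0 .
\]
They satisfy
\begin{equation}\label{eq:twist}
\sum_{u\in U}z_p(u)\,u^{j+\gamma_p}=\sum_lG_{pl}P_{l,j}.
\end{equation}
Apply Lemma~\ref{lem:fold} to these arrays. Here
\[
\Delta=M-2d\ge\kappa-b-2\ge\tfrac34\kappa\ge6\sqrt{m\log m},
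\]
so $m^4\exp(-\Delta^2/(8m))\le1$ and the cost is $O(2^mm/\kappa)$.

Next apply Lemma~\ref{lem:sparse} to each $z_p$ with $R=2^{\mu+1}$. Hoeffding's inequality gives $W\le2^M\exp(-\Delta^2/(2m))\le2^Mm^{-18}$, so the total cost of this step is $o(2^m)$. We now know the left side of \eqref{eq:twist} for every $j<2^\mu$ and every $p\in R_j$. These rows of $G$ have rank $B$. Hence all $P_{l,j}$ follow with at most $B^22^\mu=o(2^m)$ additions.
\end{proof}

\begin{lemma}\label{lem:both}
Let $1\le s\le n$ and $\rho\le\min(2s,n)$. Each of the following takes $O(\Phi(s))$ operations: computing the first $\rho$ power sums of an array on $\Omega$, and evaluating a polynomial of degree less than $\rho$ on $\Omega$.
\end{lemma}
\begin{proof}
The two maps are transposes of each other, so by (F3) a linear program for either one suffices. We may assume $s\ge2$.

If $s\le s_0$, take $\mu=\lceil\log 2s\rceil$. By \eqref{eq:dense}, $\log n\le m<\log n+1$. Thus $\kappa\ge\log(n/s)-2\ge8\sqrt{m\log m}$ and $m/\kappa=O(\log n/\log(n/s))$, and Lemma~\ref{lem:power} applies.

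If $s>s_0$, take $\mu=\min(m,\lceil\log2s\rceil)$. Convert the polynomial to the LCH basis and evaluate it on $2^{m-\mu}$ cosets. By (F1) this costs $O(n\log n+s\log^2s)$.
\end{proof}

Lemma~\ref{lem:both} covers the syndrome computation, the Chien search, and the re-encoding of a candidate message. The next section assembles the decoders from it.

\section{Proposed Decoding Algorithm}\label{sec:dec}

This section proves the main result.

\begin{theorem}\label{thm:main}
Consider an $(n,k)$ GRS code over a finite field of characteristic two, or its alternant subcode. Suppose that the support satisfies \eqref{eq:dense} and that code-dependent constants are precomputed. Let $\mathbf r$ differ from a codeword $\mathbf c$ in $\nu\le(n-k)/2$ positions, where $\nu$ is not known. Then $\mathbf c$ can be recovered
\begin{itemize}
\item[(a)] deterministically, with $O(\Phi(n-k))$ field operations;
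\item[(b)] by a randomized algorithm that never errs, with an expected $O(\Phi(\min(k,n-k)))$ field operations;
\item[(c)] for any fixed integer $C\ge1$, by a randomized algorithm with error probability at most $n^{-C}$, with an expected $O_C(\Phi(\min(k,\nu)))$ field operations.
\end{itemize}
The error pattern is arbitrary, and probabilities refer only to the choices of the algorithm.
\end{theorem}

The decoders use three procedures. The first, $\textsc{Correct}(t)$, follows the four steps of \cite{THPC}, but with only $2t$ syndromes, where $1\le t\le(n-k)/2$. For $t=0$ it returns $\mathbf r$. The second procedure tests whether a word is a codeword, and the third produces candidate messages at low rates.

\subsection{Syndrome Computation}

Fix a subspace $U$ of $\F$ with $2t\le|U|<4t$, and let $T$ be the monic polynomial whose roots are $2t$ chosen elements of $U$. Apply Lemma~\ref{lem:both} to the array that equals $r_iy_i$ at $\alpha_i$ and zero elsewhere. This gives $S_0,\dots,S_{2t-1}$. Form $\mathbf S_T$ by \eqref{eq:gsyn} and evaluate it on $U$. The cost is $O(\Phi(t))$.

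\subsection{The Key Equation}

Apply Lemma~\ref{lem:interp} with weights $(0,1)$, taking $\mathbf v(\alpha)=(\mathbf S_T(\alpha),1)$ at the roots of $T$ and $\mathbf v(\alpha)=0$ on the rest of $U$. After one division, we obtain a nonzero solution of
\begin{equation}\label{eq:key}
\mathbf S_T\,\lambda=q\,T+z
\end{equation}
that minimizes $\max(\deg\lambda,\deg z+1)$. This minimum is at most $t$, because $2t+1$ unknown coefficients are subject to $2t$ conditions. It follows that $\lambda\ne0$ and $\deg q<t$. The cost is $O(\Phi(t))$.

\begin{lemma}\label{lem:key}
Write $\mathbf r=\mathbf c+\mathbf e$ and $\mathcal E=\{i:e_i\ne0\}$. If $\nu\le t$, then $(\lambda,q)$ is a nonzero scalar multiple of $(\lambda_0,q_0)$, where
\[
\lambda_0=\prod_{i\in\mathcal E}(x-\alpha_i),\qquad
q_0=\sum_{i\in\mathcal E}e_iy_i\frac{\lambda_0}{x-\alpha_i}.
\]
\end{lemma}
\begin{proof}
This is the usual uniqueness argument. By \eqref{eq:gsyn} applied to $\mathbf e$, the pair $(\lambda_0,q_0)$ solves \eqref{eq:key} with $z_0=\sum_{i\in\mathcal E}e_iy_iT(\alpha_i)\lambda_0/(x-\alpha_i)$, and $\deg z_0<\nu$. By minimality, $\deg\lambda\le\nu$ and $\deg z<\nu$. Eliminating $\mathbf S_T$ gives
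\[
(q\lambda_0-q_0\lambda)\,T=z_0\lambda-z\lambda_0 .
\]
The right side has degree less than $2t=\deg T$, so $q\lambda_0=q_0\lambda$. Since $q_0(\alpha_i)=e_iy_i\lambda_0'(\alpha_i)\ne0$ for $i\in\mathcal E$, the polynomials $q_0$ and $\lambda_0$ are coprime. Hence $\lambda_0$ divides $\lambda$, and the claim follows.
\end{proof}

\subsection{Chien Search and Forney's Formula}

Evaluate $\lambda$, $\lambda'$, and $q$ on $\Omega$ by Lemma~\ref{lem:both}. For each $i$ with $\lambda(\alpha_i)=0\ne\lambda'(\alpha_i)$, add
\[
\frac{q(\alpha_i)}{y_i\,\lambda'(\alpha_i)}
\]
to $r_i$. This completes $\textsc{Correct}(t)$. The procedure always costs $O(\Phi(t))$ and changes at most $t$ symbols. By Lemma~\ref{lem:key}, it returns $\mathbf c$ if $\nu\le t$.

\subsection{Testing a Candidate}

We use a standard polynomial identity test; see \cite{LiLi} for randomized membership tests for general linear codes. Take $T=x^{n-k}$ in \eqref{eq:gsyn}. A word is a codeword exactly when its generalized syndrome, which has degree less than $n$, is zero.

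Choose $\zeta$ uniformly from the elements outside $\F$ of the extension of $\F$ of degree $C+2$. Accept the word if $\mathbf S_T(\zeta)=0$. With the values $T(\alpha_i)$ precomputed, the first sum in \eqref{eq:gsyn} gives $\mathbf S_T(\zeta)$ in $O_C(n)$ operations. Codewords are always accepted. Since $|\F|\ge n$, there are at least $n^{C+2}/2$ choices of $\zeta$, so any other word is accepted with probability at most $2n^{-C-1}$.

\subsection{Codes of Low Rate}

At low rates the error locator can have degree close to $n/2$, and we avoid computing it. A sample of $O(k)$ positions may contain more than one half errors, so we use Sudan's interpolation \cite{Sudan} on it. The root is recovered by Newton iteration, as in \cite{AugotPecquet}.

\begin{lemma}\label{lem:sample}
Fix $0<\theta\le1$, and let $k\le\theta^2n/2^{11}$. There is a randomized procedure that uses $O_\theta(k\log^2(2k))$ operations and returns a polynomial of degree less than $k$. Every $f$ of degree less than $k$ whose codeword agrees with $\mathbf r$ in at least $\theta n$ positions is returned with probability at least $\theta^2/32$.
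\end{lemma}
\begin{proof}
Put $\eta=\theta/2$. Let $h$ and $K$ be the least powers of two with $h\ge8/\eta$ and $K\ge k$, and put $N=h^2K$. Then $N<2^{11}k/\theta^2\le n$, so $\Omega$ can be partitioned into cosets of a subspace with $N$ elements. Define $\psi(\alpha_i)=r_i/w_i$, and $\psi=0$ on $\Omega\setminus\Ls$. The procedure has three steps.
\begin{enumerate}
\item Choose one of the cosets, $U$, uniformly at random.
\item Find a nonzero $Q(x,y)$ with $\deg_xQ\le N/h$ that vanishes at $(\alpha,\psi(\alpha))$ for all $\alpha\in U$, and whose degree in $y$ is as small as possible.
\item Choose $\alpha\in U$ uniformly at random. If $\partial_yQ(\alpha,\psi(\alpha))=0$, return $0$. Otherwise $Q(x,y)=0$ has a unique root $y\in\F[[x-\alpha]]$ with constant term $\psi(\alpha)$. Return this root modulo $(x-\alpha)^k$.
\end{enumerate}
Since $(N/h+1)(h+1)>N$, the polynomial in step 2 exists and has $\deg_yQ\le h$. To find it, apply Lemma~\ref{lem:interp} with zero weights to $\mathbf v(\alpha)=(1,\psi(\alpha),\dots,\psi(\alpha)^b)$ for $b=0,1,\dots,h$, and stop when the least degree is at most $N/h$. Step 3 needs $O_\theta(1)$ shifts and one Newton iteration to precision $k$ \cite[Ch.~9]{GG}. By (F2), the cost is as stated.

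Let $f$ be as in the statement. By \eqref{eq:dense}, it agrees with $\psi$ on at least a fraction $\eta$ of $\Omega$. The fraction of agreements in $U$ lies in $[0,1]$ and has mean at least $\eta$. With probability at least $\eta/2$, there are therefore at least $\eta N/2$ agreements in $U$. Suppose that this happens. The polynomials $Q(x,f(x))$ and $\partial_yQ(x,f(x))$ have degree at most
\[
N/h+h(k-1)<2N/h\le\eta N/4 .
\]
The first vanishes at every agreement, so it is zero, and $y-f$ divides $Q$.

If $(y-f)^2$ divided $Q$, then $Q/(y-f)$ would vanish wherever $Q$ does. It would have smaller degree in $y$ and no larger degree in $x$, contrary to step 2. Hence $\partial_yQ(x,f(x))\ne0$, and this polynomial is nonzero at $\eta N/4$ or more of the agreements. With probability at least $\eta/4$, step 3 picks such a point, and the root that it computes is then $f$. The overall probability is at least $\eta^2/8=\theta^2/32$.
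\end{proof}

For $k\le n/2^{13}$, define the procedure \textsc{Sample} as follows. Run Lemma~\ref{lem:sample} with $\theta=1/2$, encode the result by Lemma~\ref{lem:both}, and repeat until the codeword is within distance $(n-k)/2$ of $\mathbf r$. Only $\mathbf c$ is that close, so \textsc{Sample} never errs. Since $\mathbf c$ agrees with $\mathbf r$ in at least $n/2$ positions, the expected number of repetitions is at most $128$. The expected cost is thus $O(\Phi(k))$.

\subsection{The Complete Decoders}

\begin{algorithm}[ht]
\caption{Decoding with an unknown number of errors}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A word $\mathbf r$ within distance $(n-k)/2$ of a codeword $\mathbf c$.
\ENSURE $\mathbf c$, with probability at least $1-n^{-C}$.
\STATE Put $\tau=k$ if $k\le n/2^{13}$, and $\tau=\lfloor(n-k)/2\rfloor$ otherwise.
\FOR{$i=2,3,\dots$}
\STATE Let $t_i$ be the largest integer $t\le\tau$ with $\Phi(t)\le2^in$.
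\STATE Run $\textsc{Correct}(t_i)$ on $\mathbf r$. If the test accepts the result, return it.
\STATE If $t_i=\tau$, run \textsc{Sample} on $\mathbf r$ and return its result.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), run $\textsc{Correct}(\lfloor(n-k)/2\rfloor)$.

For (b), run \textsc{Sample} if $k\le n/2^{13}$, and use (a) otherwise. In the latter case $\Phi(k)$ is of order $n\log^2n$, so $\Phi(n-k)=O(\Phi(k))$.

For (c), run Algorithm~\ref{alg:main}. The $t_i$ exist because $\Phi(2)\le4n$. The loop has $O(\log\log n)$ rounds, and round $i$ costs $O_C(2^in)$. If $k>n/2^{13}$, then $\nu\le\tau$, so a round with $t_i=\tau$ produces $\mathbf c$ and accepts it. Hence \textsc{Sample} is called only when it is defined.

A codeword produced by $\textsc{Correct}(t_i)$ is within distance $t_i+\nu\le n-k$ of $\mathbf c$, so it equals $\mathbf c$. The algorithm can therefore err only by accepting a word that is not a codeword. This has probability $O(n^{-C-1}\log\log n)$, which is at most $n^{-C}$.

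If $\nu\le\tau$, the algorithm stops no later than the first round with $2^in\ge\Phi(\nu)$. Summing the geometric series, the cost is $O_C(\Phi(\nu))$. This is the claim if $\nu\le k$. If $k<\nu\le\tau$, then $k>n/2^{13}$, and again $\Phi(\nu)=O(\Phi(k))$. Finally, if $\nu>\tau$, then $\tau=k$. The rounds then cost $O_C(\Phi(k))$ in total, and \textsc{Sample} has expected cost $O(\Phi(k))$.
\end{proof}

The same tools decode far beyond half the minimum distance.

\begin{theorem}\label{thm:list}
Take a code as in Theorem~\ref{thm:main}. Fix $0<\theta\le1$, and let $k\le\theta^2n/2^{11}$ and $0<\delta\le1/2$. For any word $\mathbf r$, a randomized algorithm using $O_\theta(\Phi(k)\log(1/\delta))$ field operations returns, with probability at least $1-\delta$, exactly the codewords that agree with $\mathbf r$ in at least $\theta n$ positions.
\end{theorem}
\begin{proof}
The probabilities in Lemma~\ref{lem:sample} sum to at most one, so there are at most $32/\theta^2$ such codewords. Run the procedure $\lceil32\theta^{-2}\ln(32/(\theta^2\delta))\rceil$ times. By the union bound, all of their messages appear with probability at least $1-\delta$. Encode each result by Lemma~\ref{lem:both} and keep those with enough agreements. For an alternant code, also discard those that are not binary.
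\end{proof}

\section{Separable Goppa Codes and BCH Codes}\label{sec:goppa}

In this section, we specialize the results to two binary families and then compare the bounds.

A binary Goppa code whose Goppa polynomial $\Gamma$ is separable of degree $t<n/2$ is an alternant code with $n-k=2t$ and $y_i=\Gamma(\alpha_i)^{-2}$ \cite{MS,THPC}. Under \eqref{eq:dense}, $\textsc{Correct}(t)$ therefore corrects $t$ errors deterministically with $O(\Phi(t))$ field operations. For $t\le s_0$ this is $O(n\log n/\log(n/t))$, in place of $O(n\log t)$. McEliece parameters have $t$ of order $n/\log n$, and there our bound for a full set of $t$ errors equals \eqref{eq:old}.

For BCH codes we can use the fact that Lemma~\ref{lem:fold} needs only additions, and so can be run on single bits.

\begin{corollary}\label{cor:bch}
Fix $0<\varepsilon<1/2$. Consider the primitive narrow-sense binary BCH code of length $n=2^m-1$ and designed distance $2t+1$, where $t\le n^{1/2-\varepsilon}$. With precomputed wiring, the locators of up to $t$ errors can be found deterministically with $O(n/\varepsilon)$ exclusive-or operations and $o(n)$ further bit operations.
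\end{corollary}
\begin{proof}
The syndromes are the power sums of the binary received word with exponents $1,\dots,2t$. These exponents are less than $2^\mu$ for some $\mu\le(1/2-\varepsilon)m+3$, so they have weight at most $\mu$. Split the word into $B=2^{\lceil4\log m\rceil}$ cosets, as in the proof of Lemma~\ref{lem:power}. Apply Lemma~\ref{lem:fold} directly to these binary arrays with $d=\mu$. For large $m$ we have $\Delta\ge\varepsilon m$, so this takes $O(n/\varepsilon)$ exclusive-or operations.

Lemma~\ref{lem:sparse} now applies with $R=2^\mu$ and $W\le2^m\exp(-\varepsilon^2m/2)$. Together with the transposed shifts, it gives the syndromes in $(W+2^\mu)m^{O(1)}$ field operations. Solve the key equation as in Section~\ref{sec:dec}, with $y_i=\alpha_i$. Then find the roots of $\lambda$ by Berlekamp's deterministic trace algorithm \cite{Berlekamp70}, which with fast arithmetic takes $t\,m^{O(1)}$ field operations. Each field operation costs $m^{O(1)}$ bit operations, so all these steps cost $o(n)$ bit operations.
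\end{proof}

Table~\ref{tab:cmp} compares \eqref{eq:old} with Theorem~\ref{thm:main}. Unless $\nu$ is specified, the number of errors is $\lfloor(n-k)/2\rfloor$.

\begin{table}[ht]
\caption{Order of the number of field operations under assumption \eqref{eq:dense}, for fixed $\varepsilon>0$.}\label{tab:cmp}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Parameters & Bound \eqref{eq:old} & This paper & Part of Theorem~\ref{thm:main}\\
\hline
$k\le n^{1-\varepsilon}$ & $n\log^2n$ & $n$ & (b)\\
$k=n2^{-(\log n)^{2/3}}$ & $n\log^2n$ & $n\log^{1/3}n$ & (b)\\
$k=n/\log n$ & $n\log^2n$ & $n\log n$ & (b)\\
$k=n/2$, $\nu\le n^{1-\varepsilon}$ & $n\log^2n$ & $n$ & (c)\\
$k=n/2$ & $n\log^2n$ & $n\log^2n$ & (a)\\
$n-k=n2^{-(\log n)^{2/3}}$ & $n\log n$ & $n\log^{1/3}n$ & (a)\\
$n-k\le n^{1-\varepsilon}$ & $n\log(n-k)$ & $n$ & (a)\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For GRS and alternant codes in characteristic two whose support satisfies \eqref{eq:dense}, the cost of randomized decoding is governed by $s=\min(k,\nu)$ and not by the redundancy. For $s\le s_0$ it is $O(n\log n/\log(n/s))$. In particular it is linear, the order of the cost of reading the word, when $s\le n^{1-\varepsilon}$.

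Several issues remain open. We do not know whether the low-rate decoder can be made deterministic at the same cost, whether the factor $\log n/\log(n/s)$ can be lowered, or whether \eqref{eq:dense} can be dropped. At constant rate with linearly many errors, the key equation is the bottleneck, and the methods of this paper do not accelerate it.

\begin{thebibliography}{99}

\bibitem{Berlekamp} E. R. Berlekamp, \emph{Algebraic Coding Theory}. McGraw-Hill, 1968.

\bibitem{Sugiyama} Y. Sugiyama, M. Kasahara, S. Hirasawa, and T. Namekawa, ``A method for solving key equation for decoding Goppa codes,'' \emph{Inf. Control}, vol.~27, 1975.

\bibitem{Justesen} J. Justesen, ``On the complexity of decoding Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{Sudan} M. Sudan, ``Decoding of Reed Solomon codes beyond the error-correction bound,'' \emph{J. Complexity}, vol.~13, 1997.

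\bibitem{Alekhnovich} M. Alekhnovich, ``Linear Diophantine equations over polynomials and soft decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{LCH} S.-J. Lin, W.-H. Chung, and Y. S. Han, ``Novel polynomial basis and its application to Reed-Solomon erasure codes,'' in \emph{Proc. FOCS}, 2014.

\bibitem{LAH} S.-J. Lin, T. Y. Al-Naffouri, and Y. S. Han, ``FFT algorithm for binary extension finite fields and its application to Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{TangHan} N. Tang and Y. S. Han, ``A new decoding method for Reed-Solomon codes based on FFT and modular approach,'' \emph{IEEE Trans. Commun.}, vol.~70, 2022.

\bibitem{THPC} N. Tang, Y. S. Han, D. Pei, and C. Chen, ``A fast decoding algorithm for generalized Reed-Solomon codes and alternant codes,'' arXiv preprint, Feb. 2025.

\bibitem{Yu} L. Yu, S.-J. Lin, H. Hou, and Z. Li, ``Reed-Solomon coding algorithms based on Reed-Muller transform for any number of parities,'' \emph{IEEE Trans. Comput.}, vol.~72, 2023.

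\bibitem{NST} V. Neiger, M. Safey El Din, and K. Tran, ``Refined complexity bounds for rational reconstruction and XGCD through Pad\'e approximants and Cauchy interpolants,'' arXiv:2609.21051, 2026.

\bibitem{OpenAI} OpenAI, ``An explicit power saving for the exact discrete Fourier transform,'' preprint, github.com/openai/math, 2026.

\bibitem{Ye} L. Ye, ``Depth-size tradeoffs for the Walsh-Hadamard transform,'' arXiv:2612.27217, 2026.

\bibitem{KLP} T. Kasami, S. Lin, and W. W. Peterson, ``New generalizations of the Reed-Muller codes, Part I: Primitive codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.

\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Cryptography with constant computational overhead,'' in \emph{Proc. STOC}, 2008.

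\bibitem{DrukIshai} E. Druk and Y. Ishai, ``Linear-time encodable codes meeting the Gilbert-Varshamov bound and their cryptographic applications,'' in \emph{Proc. ITCS}, 2014.

\bibitem{STV} M. Sudan, L. Trevisan, and S. Vadhan, ``Pseudorandom generators without the XOR lemma,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed. Cambridge Univ. Press, 2013.

\bibitem{BLS} A. Bostan, G. Lecerf, and \'E. Schost, ``Tellegen's principle into practice,'' in \emph{Proc. ISSAC}, 2003.

\bibitem{BL} B. Beckermann and G. Labahn, ``Recursiveness in matrix rational interpolation problems,'' \emph{J. Comput. Appl. Math.}, vol.~77, 1997.

\bibitem{JNSV} C.-P. Jeannerod, V. Neiger, \'E. Schost, and G. Villard, ``Computing minimal interpolation bases,'' \emph{J. Symbolic Comput.}, vol.~83, 2017.

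\bibitem{Araki} K. Araki and I. Fujita, ``Generalized syndrome polynomials for decoding Reed-Solomon codes,'' \emph{IEICE Trans. Fundamentals}, 1992.

\bibitem{Spielman} D. A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{LiLi} M. Li and J. Li, ``Probabilistic verification algorithm for linear codes,'' arXiv:2601.01372, 2026.

\bibitem{AugotPecquet} D. Augot and L. Pecquet, ``A Hensel lifting to replace factorization in list-decoding of algebraic-geometric and Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{Berlekamp70} E. R. Berlekamp, ``Factoring polynomials over large finite fields,'' \emph{Math. Comp.}, vol.~24, 1970.

\end{thebibliography}

\end{document}
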